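# M-convex Functions with Two Linear Inequality Constraints Can Have Superpolynomially Many Lagrangian Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

When an M-convex function on $\{0,1\}^n$ is minimized under one linear inequality constraint, the Lagrangian dual function has $\mathrm{O}(n^2)$ linear pieces. For a linear function on the bases of a matroid, the number of pieces is polynomial for any fixed number of constraints. We show that these two facts have no common generalization. For every large $n$ we construct an M-convex function on $\{0,1\}^n$ and two positive weight vectors such that $n^{(1/2-\mathrm{o}(1))\log n/\log\log n}$ different vectors occur as unique minimizers of the Lagrangian function. The function is defined by a unit-capacity network with $\mathrm{O}(n^2)$ arcs, and all data have polynomially many bits. With $1/8$ in place of $1/2$, the bound holds for assignment functions, and hence for the demand sets of a gross substitutes valuation over a two-dimensional cone of prices. We also show that minimizing the sum of an M-convex function and a concave function of two linear forms, the concave function being given by an evaluation oracle, requires superpolynomially many evaluations in the worst case.

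## 1. Introduction

M-convex and M$^\natural$-convex functions [12] extend linear optimization over matroids to nonlinear objectives. On $\{0,1\}^n$ their negatives are, respectively, the valuated matroids [4] and the set functions with the gross substitutes property [8]. Fujishige, Hayashi, and Nagano [7] minimized the convex extension of an L$^\natural$-convex or M$^\natural$-convex function under one linear inequality by searching through the parametric minimizers of the Lagrangian function. They left several inequalities for later study, and pointed to the multi-parameter theory of principal partitions.

We ask how large the family of parametric minimizers of an M-convex function becomes when a second inequality is added. Two known results suggest a polynomial answer. For one parameter, Dütting, Ezra, Feldman, and Kesselheim [5] proved a tight quadratic bound for gross substitutes valuations; see [2] for a larger class of set functions. For a linear objective over a matroid, $k$ parameters produce only $\mathrm{O}(n^{2k})$ regions when $k$ is fixed (Hausbrandt and Ruzika [9]; also see Onn [13], and Michini and Wang [10] for polymatroids). Superpolynomial examples are known for shortest paths with parametric arc lengths [3, 11] and for minimum cuts [1, 3]. However, they are not M-convex in the variables that carry the parameters. To our knowledge, no superpolynomial lower bound has been known for M-convex functions on $\{0,1\}^n$ with any fixed number of parameters.

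We show that two constraints with positive normal vectors can already produce $n^{\Omega(\log n/\log\log n)}$ minimizers. The main step multiplies the number of minimizers by $2^L$, while an instance with $N\ge 2^L$ variables grows only to $\mathrm{O}(LN)$ variables. The scheme of repeated amplification is in the spirit of Carstensen's bound for shortest paths [3, 11]. Replacing elements by gadgets is familiar from lower bounds for parametric matroids [6], and building sawtooth functions from maxima and minima is familiar from other subjects (see, e.g., [14]). The new ingredient is a cancellation. The second parameter allows the gadgets of consecutive elements to hand their surplus flow to one another, so that almost all of it disappears from the variables.

Section 2 states the problem and the main theorem. Section 3 relates Lagrangian minimizers to the constrained problem and introduces the networks that we use. The construction is given and verified in Section 4. Section 5 treats assignment functions, more than two constraints, and concave minimization.

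## 2. Definitions and Problem Description

Let $E$ be a set of $n$ elements and let $\chi_e$ be the unit vector of $e\in E$. Logarithms are to the base two. A function $g:\mathbf{Z}^E\to\mathbf{R}\cup\{+\infty\}$ with nonempty effective domain $\mathrm{dom}\,g$ is *M-convex* if the following holds. For any $p,q\in\mathrm{dom}\,g$ and any $e$ with $p(e)>q(e)$, there is an $e'$ with $p(e')<q(e')$ and

$$g(p)+g(q)\ge g(p-\chi_e+\chi_{e'})+g(q+\chi_e-\chi_{e'}). \tag{2.1}$$

Such a function is M$^\natural$-convex, and $p(E)=\sum_{e\in E}p(e)$ is constant on $\mathrm{dom}\,g$ (see [12]). All effective domains in this paper are finite sets. We write $\hat g$ for the convex closure of $g$.

Given weight vectors $c_1,\dots,c_k\in\mathbf{R}^E$, put $c(e)=(c_1(e),\dots,c_k(e))$ and $Cp=\sum_{e\in E}p(e)c(e)$. For $\gamma\in\mathbf{R}^k$ we have the problem

$$\begin{array}{lll}(P_\gamma): & \text{Minimize} & \hat g(p)\\ & \text{subject to} & Cp\le\gamma,\quad p\in\mathbf{R}^E.\end{array} \tag{2.2}$$

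Its Lagrangian function is $\hat g(p)+\langle\gamma-Cp,\lambda\rangle$ with $\lambda\le\mathbf{0}$. Up to the linear term $\langle\gamma,\lambda\rangle$, the dual function is

$$\psi(\lambda)=\min\{g(p)-\langle Cp,\lambda\rangle\mid p\in\mathbf{Z}^E\}. \tag{2.3}$$

For any $\lambda\in\mathbf{R}^k$ let $\mathcal{Z}(\lambda)$ be the set of minimizers in (2.3). We say that $\lambda$ *exposes* $p$ if $\mathcal{Z}(\lambda)=\{p\}$.

Two different exposed vectors $p,q$ satisfy $Cp\ne Cq$, since otherwise we would have both $g(p)<g(q)$ and $g(q)<g(p)$. Hence every exposed vector gives its own linear piece of $\psi$.

**Theorem 2.1**: *For every sufficiently large $n$ there exist an integer-valued M-convex function $g$ with $\mathrm{dom}\,g\subseteq\{0,1\}^E$, positive integral weight vectors $c_1,c_2$, and a set $\Lambda\subseteq\mathbf{Z}^2$ of negative vectors such that the members of $\Lambda$ expose pairwise distinct vectors and*

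$$|\Lambda|\ \ge\ n^{(1/2-\mathrm{o}(1))\log n/\log\log n}. \tag{2.4}$$

*Moreover, $g$ is the cost function of a network with $\mathrm{O}(n^2)$ arcs of unit capacity. The arc costs, the weights, and the members of $\Lambda$ have at most $n^{1+\mathrm{o}(1)}$ bits each.*

Networks and their cost functions are defined in Section 3. Superpolynomially large weights cannot be avoided in Theorem 2.1, because the integral vectors $Cp$ of the exposed vectors are distinct.

## 3. The Lagrangian Minimizers and Networks

We begin with the meaning of exposed vectors for Problem $(P_\gamma)$. Denote the optimal value of $(P_\gamma)$ by $\mathrm{val}(\gamma)$.

**Proposition 3.1**: *Suppose that a negative vector $\lambda$ exposes $p^*$, and put $\gamma^*=Cp^*$. Then $p^*$ is the unique optimal solution of $(P_{\gamma^*})$, and $(\gamma^*,g(p^*))$ is a vertex of the epigraph of $\mathrm{val}$.*

(Proof) The vector $p^*$ is also the unique minimizer of $\hat g(p)-\langle Cp,\lambda\rangle$ over $\mathbf{R}^E$. For any $\gamma$ and any feasible solution $p$ of $(P_\gamma)$ with $\hat g(p)<+\infty$,

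$$\hat g(p)\ \ge\ \hat g(p)+\langle\gamma-Cp,\lambda\rangle\ \ge\ g(p^*)+\langle\gamma-\gamma^*,\lambda\rangle .$$

Both inequalities are tight if and only if $p=p^*$ and $\gamma=\gamma^*$. Both assertions follow. □

Thus (2.4) also bounds from below the number of vertices of the optimal value function. For comparison we recall the bound for one constraint. The potential in the proof is that of [5].

**Proposition 3.2**: *If $k=1$ and $g$ is M-convex with $\mathrm{dom}\,g\subseteq\{0,1\}^E$, then $\psi$ has at most $n^2/4+1$ linear pieces.*

(Proof) A small perturbation of $c_1$ does not decrease the number of pieces, so we assume that its entries are distinct. Let $\rho(e)\in\{1,\dots,n\}$ be the rank of $c_1(e)$ among them. By (2.1), each $\mathcal{Z}(\lambda)$ is the family of bases of a matroid.

At a breakpoint $\lambda$, the minimizer changes from the $c_1$-minimum base to the $c_1$-maximum base of this matroid. By the greedy algorithm these are also its unique $\rho$-minimum and $\rho$-maximum bases. Hence $\langle p,\rho\rangle$ increases by at least one at each breakpoint. With $r=p(E)$, this quantity ranges over an interval of length at most $r(n-r)\le n^2/4$. □

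In the rest of this section and in Section 4 we have $k=2$.

A *network* is a directed graph without loops, possibly with parallel arcs. It has a set $E$ of *terminals*, an integral cost for each arc, and an integral *demand* $d(v)$ for each nonterminal vertex $v$. A *flow* is a $\{0,1\}$-valued function on the arcs such that inflow minus outflow equals $d(v)$ at every nonterminal vertex $v$. Its *supply vector* $p\in\mathbf{Z}^E$ gives outflow minus inflow at each terminal. The *cost function* $g(p)$ is the minimum cost of a flow with supply vector $p$, and is $+\infty$ if there is none.

It is well known that $g$ is M-convex whenever a flow exists [12, Section 9.6]. Indeed, the difference of optimal flows for $p$ and $q$ contains a path from $e$ to a suitable $e'$, and exchanging the two flows along this path proves (2.1).

An *instance* consists of a network, weights $c(e)\in\mathbf{Z}^2$ for its terminals, and a finite nonempty set $\Lambda\subseteq\mathbf{Z}^2$ of *multipliers* that expose pairwise distinct vectors $p_\lambda$ $(\lambda\in\Lambda)$. The multipliers need not be negative at this stage. We use three further notions.

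- An instance has *magnitude at most $B$*, for a positive integer $B$, if all arc costs and all coordinates of weights and multipliers are at most $B$ in absolute value.
- Its *width* is $\sum_{e\in E}\bigl(\max_{\lambda\in\Lambda}p_\lambda(e)-\min_{\lambda\in\Lambda}p_\lambda(e)\bigr)$.
- It is *normal* if each terminal is incident to exactly one arc, this arc leaves the terminal, all coordinates of the weights are positive, and the numbers $c_1(e)$ are distinct.

A normal instance has $\mathrm{dom}\,g\subseteq\{0,1\}^E$. The next lemma shows that the number of $0$-$1$ variables we need is governed by the width alone, however large the effective domain may be.

**Lemma 3.3**: *Let $n\ge1$. From an instance of width at most $n$ and magnitude at most $B$ we can construct a normal instance with exactly $n$ terminals, the same multipliers, $n$ additional arcs, and magnitude at most $13B^2n^2$.*

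(Proof) Choose integers $l(e)$ and $n_e\ge0$ with $\sum_e n_e=n$ and $l(e)\le p_\lambda(e)\le l(e)+n_e$ for all $e\in E$ and $\lambda\in\Lambda$. Choose a map $\tau:\{1,\dots,n\}\to E$ with $|\tau^{-1}(e)|=n_e$, and put $D=4Bn^2$.

Multiply the old arc costs by $D$, and make each $e\in E$ a nonterminal vertex of demand $-l(e)$. For $i=1,\dots,n$ add a terminal $i$ with an arc from $i$ to $\tau(i)$ of cost $(B+1)i$, and give it the weight

$$c'(i)=D\bigl(c(\tau(i))+(B+1,B+1)\bigr)+(i,0).$$

These weights are positive, and their first coordinates are distinct modulo $D$. The bound on the magnitude is immediate.

A new supply vector $q\in\{0,1\}^n$ induces the old supply vector $p(e)=l(e)+q(\tau^{-1}(e))$. The sum $\sum_i q(i)$ is the same for all flows. Hence for $\lambda\in\Lambda$ the new objective in (2.3) is, up to a constant,

$$D\bigl(g(p)-\langle Cp,\lambda\rangle\bigr)+(B+1-\lambda_1)\sum_{i=1}^n i\,q(i).$$

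The first term is an integral multiple of $D$, and the second lies in $[0,3Bn^2]\subseteq[0,D)$. So every minimizer has $p=p_\lambda$. Since $B+1-\lambda_1>0$, it selects the $p_\lambda(e)-l(e)$ smallest indices in each $\tau^{-1}(e)$. Thus the minimizer is unique, and it determines $p_\lambda$. □

## 4. A Superpolynomial Lower Bound

Theorem 2.1 will follow by alternating Lemma 3.3 with the next theorem.

**Theorem 4.1**: *Suppose that we are given a normal instance with $N$ terminals, multiplier set $\Lambda$, and magnitude at most $B$. For any integer $L\ge1$ there is an instance with $2^L|\Lambda|$ multipliers and width at most*

$$(2L+1)N+2^{L+1}. \tag{4.1}$$

*It has at most $5\cdot2^LN$ additional arcs and magnitude at most $(20B)^{4L}$.*

### 4.1. The construction

We place $2^L$ translates of $\Lambda$ far apart in the plane. In front of each old terminal we put a binary tree of median gates, which reproduces the original price of that terminal on every translate. The trees alone would give a width of order $2^LN$, and nothing would be gained. Additional arcs between consecutive trees reduce the width to (4.1).

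Number the old terminals $1,\dots,N$ so that $c_1(1)<\dots<c_1(N)$. Put $Q=20B$ and

$$\theta_h=(Q^{3h-1},\,Q^h),\qquad V_h=Q^{2h}\qquad(h=1,\dots,L),\qquad V_0=0. \tag{4.2}$$

Define

$$c(e,h)=c(e)-(0,V_h)\qquad(e=1,\dots,N,\ \ h=0,\dots,L). \tag{4.3}$$

The reason for this choice is that, for $h\ge1$, the term $(0,V_h)$ dominates $c(e)$ in the direction $\theta_h$. In the directions $\theta_j$ with $j>h$, it is too small even to disturb the order of the old terminals.

Let $T$ be the complete binary tree with $2^L$ leaves. Denote the height of a vertex $v$ by $h(v)$, so that the leaves have height $0$ and the root has height $L$. A nonleaf vertex $v$ has children $v^-$ and $v^+$. We count a vertex as an ancestor of itself. Let $\prec$ be the symmetric order of $T$, in which the subtree of $v^-$ precedes $v$ and the subtree of $v^+$ follows $v$. Define points $\mu_v\in\mathbf{Z}^2$ by

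$$\mu_{\mathrm{root}}=\mathbf{0},\qquad \mu_{v^\pm}=\mu_v\pm\theta_{h(v)}. \tag{4.4}$$

**Construction** AMP

**Input**: A normal instance and an integer $L\ge1$.

**Step 1**: Keep the old network, and make each old terminal $e$ a nonterminal vertex of demand $0$. Introduce new terminals $(e,h)$, for $1\le e\le N$ and $0\le h\le L$, with the weights (4.3).

**Step 2**: For each $e$ take a copy $T_e$ of $T$, with vertices $v_e$ $(v\in T)$. Give demand $0$ to its leaves and demand $1$ to its other vertices. Direct its edges toward the root, and add an arc from the root to $e$. These arcs have cost $0$.

**Step 3**: For each $e$ and each $v\in T$ add a *feed arc* from $(e,h(v))$ to $v_e$, of cost $\langle c(e,h(v)),\mu_v\rangle$.

**Step 4**: For each $e<N$, each $v\in T$, and each $h$ with $1\le h<h(v)$, add a *transfer arc* from $(e+1,h)$ to $(e,0)$, of cost $\langle c(e+1,h)-c(e,0),\mu_v\rangle$.

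**Step 5**: Take as the new multipliers the points $\mu_s+\lambda$, where $s$ is a leaf of $T$ and $\lambda\in\Lambda$.

(End)

### 4.2. Validity of the construction

Fix a leaf $s$ and $\lambda\in\Lambda$, and put $\nu=\mu_s+\lambda$. We determine the flows that minimize the cost minus $\langle Cp,\nu\rangle$, where $p$ is the new supply vector and $C$ refers to the new weights. We call these flows *optimal*.

Define the *profit* of the feed arc into $v_e$ by

$$y_e(v)=\langle c(e,h(v)),\,\nu-\mu_v\rangle, \tag{4.5}$$

and the profit of the transfer arc for $(e,v,h)$ by

$$\langle c(e+1,h)-c(e,0),\,\nu-\mu_v\rangle. \tag{4.6}$$

The objective is then the cost on the old arcs minus the total profit of the feed and transfer arcs that are used. Note that

$$y_e(s)=\langle c(e),\lambda\rangle,\qquad |y_e(s)|\le2B^2. \tag{4.7}$$

For $v\ne s$ put $\epsilon_v=1$ if $v\prec s$, and $\epsilon_v=-1$ otherwise. Let $j(v)\ge1$ be the height of the lowest common ancestor of $v$ and $s$. We have $j(v)\ge h(v)$, with equality exactly when $v$ is an ancestor of $s$.

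**Lemma 4.2**: *Let $v\ne s$ and $j=j(v)$, and write $\epsilon_v(\nu-\mu_v)=(\xi,\eta)$. Then*

$$\tfrac12Q^{3j-1}\le\xi\le3Q^{3j-1},\qquad \tfrac12Q^j\le\eta\le3Q^j. \tag{4.8}$$

*Moreover, for any $a\in\mathbf{Z}^2$ with $1\le a_1\le B$ and $|a_2|\le B$,*

$$\epsilon_v\langle a-(0,V_h),\,\nu-\mu_v\rangle\ \begin{cases}>2B^2&\text{if }0\le h<j,\\ <-2B^2&\text{if }h=j.\end{cases} \tag{4.9}$$

(Proof) Following (4.4) down from the lowest common ancestor, we obtain

$$(\xi,\eta)=\kappa\theta_j+\sum_{1\le i<j}\kappa_i\theta_i+\epsilon_v\lambda$$

with $\kappa\in\{1,2\}$ and $|\kappa_i|\le2$. Coordinatewise we have $\theta_i\le\theta_{i+1}/20$ and $|\lambda|\le\theta_j/20$. Hence the terms after $\kappa\theta_j$ sum to at most $(\frac2{19}+\frac1{20})\theta_j<\frac12\theta_j$ in absolute value. This proves (4.8).

The left-hand side of (4.9) is $a_1\xi+(a_2-V_h)\eta$. If $h<j$, then $|a_2-V_h|\le2BQ^{2j-2}$, so it is at least

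$$\tfrac12Q^{3j-1}-6BQ^{3j-2}=4BQ^{3j-2}>2B^2 .$$

If $h=j$, then $V_h-a_2\ge\frac12Q^{2j}$, so it is at most

$$3BQ^{3j-1}-\tfrac14Q^{3j}=-2BQ^{3j-1}<-2B^2 .$$

This proves (4.9). □

**Lemma 4.3**: *The following hold for each $e$ and each $v\ne s$.*

(a) *If $v$ is an ancestor of $s$, then $\epsilon_v(y_e(v)-y_e(s))<0$.*

(b) *If $v$ is not an ancestor of $s$, then $\epsilon_v(y_e(v)-y_e(s))>0$.*

(c) *If $v$ is not an ancestor of $s$ and $w$ is a proper descendant of $v$, then $\epsilon_v(y_e(w)-y_e(v))>0$.*

(Proof) Assertions (a) and (b) follow from (4.7) and from (4.9) with $a=c(e)$ and $h=h(v)$.

For (c) put $h=h(v)$ and $h'=h(w)$, so that $h'<h<j(v)$. With $\eta$ as in Lemma 4.2,

$$\epsilon_v(y_e(w)-y_e(v))=(V_h-V_{h'})\eta+\epsilon_v\langle c(e,h'),\mu_v-\mu_w\rangle .$$

By (4.8) the first term is at least $\frac12Q^{2h}\cdot\frac12Q^{h+1}=5BQ^{3h}$. Since $|\mu_v-\mu_w|\le2\theta_h$ coordinatewise, the second term is at most $2BQ^{3h-1}+4BQ^{3h-2}<BQ^{3h}$ in absolute value. □

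We can now describe the optimal flows.

**Lemma 4.4**: *Every optimal flow has the following properties.*

(a) *The transfer arc for $(e,v,h)$ is used if and only if $v\prec s$.*

(b) *For a nonleaf vertex $v$, the feed arc into $v_e$ is used if and only if $s\prec v$.*

(c) *The arc from the root of $T_e$ to $e$ carries $p_\lambda(e)$.*

(Proof) A transfer arc joins two terminals, so its flow can be chosen freely. Apply (4.9) with $a=c(e+1)-c(e)$. This is allowed because the input is normal. Since $h<h(v)\le j(v)$, the profit (4.6) is nonzero and has the sign $\epsilon_v$. This proves (a).

Next fix $e$ and write $y=y_e$. For $v\in T$ and $z\in\{0,1\}$, let $P_v(z)$ be the maximum total profit of the feed arcs into the subtree of $v_e$, subject to the demands in this subtree and to the arc leaving $v_e$ carrying $z$. Put $m(v)=P_v(1)-P_v(0)$. For a leaf we have $P_v(z)=z\,y(v)$ and $m(v)=y(v)$.

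At a nonleaf vertex, exactly $1+z$ of the three entering arcs are used. Hence $P_v(z)$ is $P_{v^-}(0)+P_{v^+}(0)$ plus the sum of the $1+z$ largest of the three numbers

$$m(v^-),\qquad y(v),\qquad m(v^+). \tag{4.10}$$

This has three consequences.

- The value $m(v)$ is the median of (4.10).
- By induction, $m(v)=y(w)$ for some $w$ in the subtree of $v$.
- An optimal flow uses the feed arc into $v_e$ if $y(v)$ is the unique largest number in (4.10), and does not use it if $y(v)$ is the unique smallest. This holds for both values of $z$.

Suppose that the nonleaf vertex $v$ is not an ancestor of $s$. By Lemma 4.3 (c), $y(v)$ is the unique smallest number in (4.10) if $v\prec s$, and the unique largest if $s\prec v$. So (b) holds for $v$.

For the ancestors $v$ of $s$ we show by induction on the height that $m(v)=y(s)$. This is clear for $v=s$. Suppose that $v\ne s$ and $v\prec s$. Then $s$ lies in the subtree of $v^+$, so $m(v^+)=y(s)$. Every vertex in the subtree of $v^-$ precedes $s$ and is not an ancestor of $s$. By Lemma 4.3 (a) and (b),

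$$y(v)<y(s)=m(v^+)<m(v^-).$$

If $s\prec v$, we obtain in the same way

$$m(v^+)<m(v^-)=y(s)<y(v).$$

In both cases $m(v)=y(s)$, and (b) holds for $v$.

In particular, $m(\mathrm{root})=\langle c(e),\lambda\rangle$ for the tree $T_e$. Let $z(e)$ be the flow on the arc from the root of $T_e$ to $e$. Then $z$ is the supply vector of the flow in the old network. For given $z\in\{0,1\}^N$, the least value of the objective is

$$g(z)-\sum_{e=1}^Nz(e)\langle c(e),\lambda\rangle$$

plus a constant independent of $z$. Its unique minimizer is $p_\lambda$, which proves (c). □

(Proof of Theorem 4.1) For $h=1,\dots,L$ let $r_h$ be the number of vertices of height $h$ that precede $s$. Put

$$t_h=\sum_{i>h}r_i,\qquad \delta_h=r_h-t_h .$$

In the symmetric order, the vertices of height at least $h$ alternate between height $h$ and height greater than $h$, starting with height $h$. Those preceding $s$ form an initial segment. Therefore

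$$\delta_h\in\{0,1\}. \tag{4.11}$$

Consider any optimal flow. There are $2^{L-h}$ vertices of height $h$. By Lemma 4.4 (b), the feed arcs from $(e,h)$ carry $2^{L-h}-r_h$ units in total, for $h\ge1$. The total demand of $T_e$ is $\sum_{h=1}^L2^{L-h}$, and $p_\lambda(e)$ units leave its root. Hence the feed arcs from $(e,0)$ carry $p_\lambda(e)+\sum_{h=1}^Lr_h$ units. By Lemma 4.4 (a), the transfer arcs from $(e+1,h)$ to $(e,0)$ carry $t_h$ units. So the supply vector $p$ is given by

$$\begin{array}{rcll}
p(e,h)&=&2^{L-h}-\delta_h&(e>1,\ h\ge1),\\[2pt]
p(1,h)&=&2^{L-h}-r_h&(h\ge1),\\[2pt]
p(e,0)&=&p_\lambda(e)+\sum_{h=1}^L\delta_h&(e<N),\\[2pt]
p(N,0)&=&p_\lambda(N)+\sum_{h=1}^Lr_h .&
\end{array} \tag{4.12}$$

All optimal flows thus have the same supply vector, and $\nu$ exposes it.

Leaves and nonleaf vertices alternate in the symmetric order, so $\sum_hr_h$ is the number of leaves preceding $s$. Hence the second line of (4.12) determines $s$, after which the last two lines determine $p_\lambda$. The $2^L|\Lambda|$ pairs $(s,\lambda)$ therefore give distinct exposed vectors, and Construction AMP produces an instance.

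By (4.11), the four lines of (4.12) contribute at most

$$(N-1)L,\qquad 2^L-1,\qquad (N-1)(L+1),\qquad 2^L$$

to the width, respectively. Their sum is at most (4.1).

Steps 2 and 3 each add fewer than $2^{L+1}N$ arcs, and Step 4 adds at most $N\sum_{h\ge1}2^{L-h}\le2^LN$ arcs. Finally, $|\mu_v|\le2\theta_L$ coordinatewise. The new weights, and the differences of weights in Step 4, are bounded in absolute value by $(B,Q^{2L})$. So all the new data are at most $3Q^{3L}\le Q^{4L}$ in absolute value. □

### 4.3. Iterating the construction

(Proof of Theorem 2.1) Put $M=2\lfloor\log n\rfloor+3$ and $J=\lfloor\log n/\log M\rfloor$, and let $n$ be so large that $J\ge2$. Define

$$N_j=M^j,\quad L_j=\lfloor\log N_j\rfloor\qquad(1\le j<J),\qquad N_J=n .$$

Start from the instance with one terminal of weight $\mathbf{0}$, no arcs, and $\Lambda=\{\mathbf{0}\}$. Lemma 3.3 turns it into a normal instance with $N_1$ terminals.

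Suppose that we have a normal instance with $N_j$ terminals, where $j<J$. Theorem 4.1 with $L=L_j$ gives an instance of width at most

$$(2L_j+3)N_j\le MN_j\le N_{j+1}.$$

Lemma 3.3 turns it into a normal instance with $N_{j+1}$ terminals.

The last instance has $n$ terminals, and its multiplier set satisfies

$$\log|\Lambda|=\sum_{j=1}^{J-1}L_j\ \ge\ \frac{J(J-1)}2\log M-J\ =\ \Bigl(\frac12-\mathrm{o}(1)\Bigr)\frac{(\log n)^2}{\log\log n}.$$

This is (2.4). The number of arcs is at most $N_1+\sum_{j<J}(5N_j^2+N_{j+1})=\mathrm{O}(n^2)$.

The $j$th normal instance has magnitude at most $B_j$, where $B_1=13N_1^2$ and $B_{j+1}=13n^2(20B_j)^{8L_j}$. For $b_j=\log(20nB_j)$ we get $b_{j+1}\le(3+8L_j)b_j\le4Mb_j$. Since $M^J\le n$,

$$b_J\le4^Jn\,b_1=n^{1+\mathrm{o}(1)}.$$

It remains to make the multipliers negative. Put $\lambda^\circ=(B_J+1,B_J+1)$. Subtract $\lambda^\circ$ from every multiplier, and subtract $\langle c(e),\lambda^\circ\rangle$ from the cost of the arc leaving each terminal $e$. This leaves $g(p)-\langle Cp,\lambda\rangle$ unchanged and keeps the numbers of bits within $n^{1+\mathrm{o}(1)}$. □

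## 5. Extensions and Related Problems

We give three consequences of Theorem 2.1.

### 5.1. Assignment functions

Consider a bipartite graph with sides $F$ and $A$ and with integral edge costs. For $X\subseteq F$ let $G(X)$ be the minimum cost of a matching that covers exactly $X\cup A$, or $+\infty$ if there is none. If some $G(X)$ is finite, we call $G$ an *assignment function*. It is M-convex as a function of the characteristic vector of $X$.

**Theorem 5.1**: *For every sufficiently large $n$ there exist an assignment function with $|F|=n$ and two positive integral weight vectors on $F$, all data having polynomially many bits, such that at least*

$$n^{(1/8-\mathrm{o}(1))\log n/\log\log n} \tag{5.1}$$

*subsets of $F$ are exposed by negative multipliers.*

(Proof) We use the standard reduction of flows to assignments. Take the instance of Theorem 2.1 with a set $E$ of $n_0$ terminals, and let $A$ be its arc set.

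Given a flow, assign each used arc to its tail and each unused arc to its head. A terminal $e$ then receives $p(e)$ arcs, and a nonterminal vertex $v$ receives $b(v)=\mathrm{indeg}(v)-d(v)$ arcs. Conversely, any assignment of the arcs to their end-vertices that gives $b(v)$ arcs to each nonterminal vertex $v$ comes from a flow. Note that $b(v)\ge0$ and $\sum_vb(v)\le|A|$.

Let $F_0$ consist of $b(v)$ copies of each nonterminal vertex $v$, and put $F=E\cup F_0$. Join each $a\in A$ to all representatives of its tail in $F$ at the cost of $a$, and to all representatives of its head at cost $0$. Then subtract a number $W$ from the cost of every edge that meets $F_0$. Keep the weights on $E$, and give the elements of $F_0$ the weight $(1,1)$.

For a sufficiently large $W$ with polynomially many bits, every minimizer for every $\lambda\in\Lambda$ contains $F_0$. Moreover, $G(X\cup F_0)=g(\chi_X)-W|F_0|$ for $X\subseteq E$, where $\chi_X$ is the characteristic vector of $X$. Hence $\lambda$ exposes the union of $F_0$ and the support of $p_\lambda$.

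Since $|F|=\mathrm{O}(n_0^2)$, we can take $n_0=\Theta(\sqrt n)$ and add isolated elements to make $|F|=n$. Then (2.4) gives (5.1). □

To state this in economic terms, give each edge the value $W'$ minus its cost, with $W'$ large. Value a bundle $X\subseteq F$ by the maximum value of a matching between a subset of $X$ and a subset of $A$. This is an assignment (OXS) valuation, and it has the gross substitutes property.

Take the positive prices $-\lambda_1c_1-\lambda_2c_2$ with $\lambda\in\Lambda$. A demanded bundle has no unmatched element, and its matching covers $A$ when $W'$ is large enough. So the unique demanded bundle is the set exposed by $\lambda$. Hence (5.1) is a lower bound on the number of uniquely demanded bundles over a two-dimensional cone of prices, whereas a ray of prices meets only $\mathrm{O}(n^2)$ of them [5].

### 5.2. More constraints

**Corollary 5.2**: *Fix $k\ge2$. For every sufficiently large $n$ there exist an M-convex function on $\{0,1\}^n$ and $k$ positive weight vectors such that at least*

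$$n^{(\lfloor k/2\rfloor/2-\mathrm{o}(1))\log n/\log\log n}$$

*vectors are exposed by negative multipliers.*

(Proof) Take the direct sum of $\lfloor k/2\rfloor$ functions from Theorem 2.1, each having $\lfloor2n/k\rfloor$ variables, and fix any remaining variables at $0$. Give each summand its own pair of weight vectors, extended by zeros. If $k$ is odd, add the zero weight vector. The numbers of exposed vectors multiply.

Finally add the all-one vector to each weight vector. This makes the weights positive, and it changes no minimizer because $p(E)$ is constant. □

### 5.3. Concave functions of two linear forms

Let $f:\mathbf{R}^k\to\mathbf{R}$ be a concave function given by an evaluation oracle, and consider the problem

$$\text{Minimize}\quad g(p)+f(Cp)\quad\text{subject to}\quad p\in\mathrm{dom}\,g, \tag{5.2}$$

where $g$ is M-convex with $\mathrm{dom}\,g\subseteq\{0,1\}^E$. If $g$ is linear on the bases of a matroid and $k$ is fixed, polynomially many evaluations suffice by the method of Onn [13]. If $k=1$, it suffices to try one minimizer for each linear piece of $\psi$, so $\mathrm{O}(n^2)$ evaluations suffice by Proposition 3.2. Neither fact extends to M-convex functions with $k=2$.

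**Theorem 5.3**: *Let $g$, $C$, and $\Lambda$ be as in Theorem 2.1. Any deterministic algorithm that computes the optimal value of (5.2) for every concave $f$ makes at least $|\Lambda|$ evaluations of $f$ in the worst case. Any randomized algorithm that does so with probability at least $2/3$ makes at least $|\Lambda|/3$ evaluations in the worst case. This holds even if $g$ and $C$ are known in advance.*

(Proof) For $\lambda\in\Lambda$ put $\gamma_\lambda=Cp_\lambda$ and $\ell_\lambda(\gamma)=g(p_\lambda)+\langle\gamma-\gamma_\lambda,\lambda\rangle$. By integrality, $g(p)\ge\ell_\lambda(Cp)+1$ for all $p\ne p_\lambda$. Choose a rational $\alpha>0$ such that $\alpha\|Cp-Cq\|^2\le1$ for all $p,q\in\mathrm{dom}\,g$, where the norm is Euclidean. Define convex functions

$$H(\gamma)=\max_{\lambda\in\Lambda}\bigl\{\ell_\lambda(\gamma)+\alpha\|\gamma-\gamma_\lambda\|^2\bigr\},\qquad H_\lambda(\gamma)=\max\{H(\gamma),\ \ell_\lambda(\gamma)+\alpha/4\}.$$

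We have $H(Cp)\le g(p)$ on $\mathrm{dom}\,g$, with equality at each $p_\lambda$. So the optimal value of (5.2) is $0$ for $f=-H$, and it is negative for $f=-H_\lambda$.

The functions $H$ and $H_\lambda$ agree outside the open disk of radius $1/2$ centered at $\gamma_\lambda$. These disks are pairwise disjoint, because their centers are distinct integral points. On the input $-H$, a deterministic algorithm must therefore query a point in every disk.

A randomized algorithm making at most $t$ evaluations on the input $-H$ queries some disk with probability at most $t/|\Lambda|$. For the corresponding $\lambda$, its output distributions on $-H$ and $-H_\lambda$ differ by at most $t/|\Lambda|$ in total variation. Correctness requires a difference of at least $1/3$. □

## 6. Concluding Remarks

For M-convex functions on $\{0,1\}^n$, the worst-case number of Lagrangian minimizers that can be exposed passes from quadratic to superpolynomial when a second linear constraint is added. Consequently, no polynomial-time algorithm can list the linear pieces of the dual function or the vertices of the optimal value function, even for an explicitly given assignment problem. This concerns the whole parametric family. For an explicitly given network and a single right-hand side $\gamma$, Problem $(P_\gamma)$ is a linear program of polynomial size.

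We have not proved a matching upper bound. The factor $\log\log n$ in (2.4) comes from the term $(2L+1)N$ in (4.1). An amplification of width $\mathrm{O}(N)$ with $2^L=N^{\Omega(1)}$ would give $n^{\Omega(\log n)}$, and we do not know whether this order can be attained with two constraints.
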